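# The Optimal ODE–SDE Gap for Diffusion Samplers: A Cube-Root Law in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Every diffusion shares its marginals with an ODE, but that ODE need not be regular. We ask: *how closely can the best regular ODE follow the marginals of a regular SDE?*

We answer this up to a logarithmic factor. Consider SDEs on $\mathbb R^d$ with Gaussian initial law and a drift whose Lipschitz constant does not depend on $d$. Allow the ODE any velocity field with time-integrated Lipschitz constant at most $\Lambda$. For $\log d\lesssim\Lambda\lesssim d^{1/3}$, the best gap in the worst case satisfies

$$\frac{\sqrt d}{\Lambda^{3/2}}\ \lesssim\ \sup_{\rm SDE}\ \inf_{\rm ODE}\ \sup_t\, W_2(p_t^{\rm SDE},p_t^{\rm ODE})\ \lesssim\ \frac{\sqrt d\,(\log d)^{3/2}}{\Lambda^{3/2}}.$$

Keeping the gap bounded therefore costs $\Lambda=\widetilde\Theta(d^{1/3})$. The lower bound holds down to $\Lambda=1$, so a dimension-free ODE can be forced to miss by order $\sqrt d$, however it is trained. It also holds for the ordinary noising path of a data law that is a bi-Lipschitz image of a Gaussian.

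## 1 Introduction

A diffusion model can be sampled with an SDE or with its probability-flow ODE (Song et al., ICLR 2021). With exact scores the two have the same marginals at all times. With learned scores they differ, and the difference is called the ODE–SDE gap.

**The best possible gap.** Lai et al. (arXiv:2210.04296) proposed penalizing a Fokker–Planck residual in training, and Deveney et al. (arXiv:2311.15996) bounded the gap by such a residual. He, Jain and Zhang (*Convergence Analysis for Score-Based Diffusion Models under Fokker-Planck Equation*) ask when a deterministic sampler can emulate a stochastic one at every step, with dimension-free constants. They state a $W_2$ bound in terms of a discrete residual. Their hypotheses include dimension-free Lipschitz bounds for both drifts and a Hessian bound for the log-density of the SDE itself.

These statements are conditional. They do not say whether a regular SDE has any regular deterministic counterpart. We address this by minimizing the gap over all velocity fields.

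**A Lipschitz-budget viewpoint.** We measure the regularity of a velocity field by its *budget* $\Lambda=\int\operatorname{Lip}(v_t)\,dt$. This is the exponent in the usual Wasserstein error bounds for flows (Benton, Deligiannidis and Doucet, arXiv:2305.16860).

Regularity of the canonical probability flow is studied, under assumptions on the target or its score, by Stéphanovitch (arXiv:2604.06065) and by Iske and Schönlieb (arXiv:2605.06172). Cont (arXiv:2607.25685) shows that this flow can be ill posed. Lower bounds for general transport maps are known from the topology of the support or from regions of unusually low or high mass (Cornish et al., ICML 2020; Verine et al., arXiv:2107.07232; Salmona et al., arXiv:2206.14476). We know of no earlier result that determines the trade-off between budget and gap.

**Technical challenges.** The marginals of a Lipschitz SDE have full support and dimension-free concentration, so they have no separated modes to exploit. Showing that the score is irregular is not enough either. The ODE may add divergence-free terms and may make errors. For the upper bound, naive interpolation between $J$ checkpoints gives error $\sqrt d/J$. The further factor $J^{-1/2}$ must be gained without a pointwise Hessian bound.

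**Our approach and proof structure.** For the lower bound, the drift places the law near an embedded product of spheres and then switches off. Some coordinates record a unit vector $z$ up to sign. Others carry the sign, encoded by a random polynomial. Noise destroys the sign in a sharp transition. Just before the transition one can choose the sign consistently over most of the space, and at the transition one cannot. No map close to the identity connects these two situations. We arrange for $J$ such transitions to occur in turn, in blocks of dimension about $d/J$.

The idea that a quotient of a concentrated measure keeps a topological trace comes from Austin's analysis of Popa's non-Bernoulli factors (arXiv:1512.01500). First-order transitions along noising paths were studied as computational barriers by Ghio, Dandi, Krzakala and Zdeborová (PNAS 2024). Our second-moment computation is of the kind used for spiked tensors (Perry, Wein and Bandeira, Ann. Inst. H. Poincaré 2020).

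For the upper bound, we cut time into windows on which the Fisher information changes little. On each window the curve of marginals, with the drift removed, is close to a Wasserstein geodesic. Such a geodesic can be followed with logarithmic budget. Related savings for a fixed transport map were found by Tsimpos, Ren, Zech and Marzouk (arXiv:2504.14425).

**Main result.** The worst-case optimal gap is $\widetilde\Theta(\sqrt d\,\Lambda^{-3/2})$. Equivalently, accuracy $\varepsilon\sqrt d$ costs a budget of $\varepsilon^{-2/3}$, up to a factor $\log d$, for $d^{-1/2}\le\varepsilon\ll1$.

**Implications.** No residual penalty can close the gap for all regular SDEs while keeping both their marginals and a dimension-free ODE. In addition, a dimension-free Hessian bound for the SDE log-density does not follow from a Lipschitz bound on the drift.

## 2 Setup

### 2.1 The two samplers

Time runs in the sampling direction. We normalize the horizon and the noise level to one, and write $\gamma_d=\mathcal N(0,I_d)$. The samplers are

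$$dX_t=b_t(X_t)\,dt+dW_t,\qquad \dot Y_t=v_t(Y_t),\qquad X_0,Y_0\sim\gamma_d. \tag{2.1}$$

Their laws are $p_t^{\rm SDE}$ and $p_t^{\rm ODE}$. In a score-based model, $b$ and $v$ are built from the same network. Here $v$ is arbitrary.

### 2.2 Budget and optimal gap

For Borel $v$ with $\int_0^1|v_t(0)|\,dt<\infty$, set

$$\Lambda(v):=\int_0^1\operatorname{Lip}(v_t)\,dt,\qquad 
\operatorname{Gap}(b,\Lambda):=\inf_{\Lambda(v)\le\Lambda}\ \sup_{t\in[0,1]}W_2(p_t^{\rm SDE},p_t^{\rm ODE}).$$

The letters $c,C$ denote positive universal constants that may change from line to line. In Section 8 they may depend on $L$.

## 3 Standing assumptions

**Assumption 3.1 (Regular drift).** *The drift $b$ is Borel, and for some $L\ge1$ and all $t$ we have $\operatorname{Lip}(b_t)\le L$ and $|b_t(0)|\le L\sqrt d$. We write $b\in\mathcal B_L$.*

**Lemma 3.2 (Small budget).** *The flow map $\Psi$ over an interval with budget $\lambda$ satisfies $\operatorname{Lip}(\Psi-\mathrm{id})\le e^\lambda-1$. The same holds for a composition of Euler maps $\mathrm{id}+hv_k$ with $\sum_k h\operatorname{Lip}(v_k)=\lambda$.*

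This is Grönwall's inequality.

Call a law *concentrated* if every 1-Lipschitz function has variance at most $C$. Take any product of standard Gaussians and uniform measures on spheres $\sqrt n\,S^{n-1}$. Since the Poincaré inequality tensorizes, every $C$-Lipschitz image of this product is concentrated.

**Lemma 3.3 (Concentration).** *(i) Two sets of mass at least $\alpha$ under a concentrated law are at distance at most $C/\alpha$. (ii) Two concentrated laws satisfy $1-\mathrm{TV}(\mu,\nu)\le C/W_1(\mu,\nu)^2$.*

*Proof.* For (i), the distance function to one set has variance at least $\alpha^2$ times the squared distance between the sets. For (ii), take $f$ 1-Lipschitz and integrate $(\mu f-\nu f)^2\le2(f-\mu f)^2+2(f-\nu f)^2$ against $\min(\mu,\nu)$. □

A *motion* of a set $K$ is a family of continuous injections $\Phi_t:K\to\mathbb R^d$, continuous and piecewise $C^1$ in $t$, with $\dot\Phi$ jointly continuous on each piece. It has *cost* at most $\int\ell\,dt$ if $\ell$ is piecewise continuous and

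$$|\dot\Phi_t(x)-\dot\Phi_t(x')|\le\ell(t)\,|\Phi_t(x)-\Phi_t(x')|\qquad(x,x'\in K).$$

Cost is unchanged by rescaling time.

**Lemma 3.4 (Extension).** *A motion of a compact set is generated by a Borel field with $\operatorname{Lip}(v_t)\le\ell(t)$ and $|v_t|\le\max_K|\dot\Phi_t|$.*

*Proof.* For each $t$, extend $\dot\Phi_t\circ\Phi_t^{-1}$ by Kirszbraun's theorem, then project onto the ball of radius $\max_K|\dot\Phi_t|$. The extensions obeying both bounds form a nonempty compact subset of $C(\mathbb R^d;\mathbb R^d)$. On each time piece these sets have closed graph, so a Borel selection exists. By uniqueness for the ODE, its trajectories include $t\mapsto\Phi_t(x)$. □

**Lemma 3.5 (Monotone moves).** *Let $T:K\to\mathbb R^d$ satisfy $\langle\Delta T,\Delta x\rangle\ge0$ and $\kappa^{-1}|\Delta x|\le|\Delta T|\le\kappa|\Delta x|$ for every pair of points. Then $(1-\theta)\,\mathrm{id}+\theta T$, $0\le\theta\le1$, has cost at most $C(1+\log\kappa)$.*

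*Proof.* At time $\theta$ the squared distance of a pair is at least $(1-\theta)^2|\Delta x|^2+\theta^2|\Delta T|^2$. Its relative speed is at most $|\Delta x|+|\Delta T|$. So we may take $\ell(\theta)=2+\min\{2\kappa,\,1/\min(\theta,1-\theta)\}$. □

## 4 Main result

**Theorem 4.1 (Optimal ODE–SDE gap).** *There is a universal $L_0$ such that the following hold for $d\ge2$.*

*(i) If $1\le\Lambda\le c\,d^{1/3}$, there is $b\in\mathcal B_{L_0}$, vanishing for $t>1/2$, such that every $v$ with $\Lambda(v)\le\Lambda$ satisfies*

$$\sup_tW_1(p_t^{\rm SDE},p_t^{\rm ODE})\ge\frac{c\sqrt d}{\Lambda^{3/2}},\qquad 
\sup_t\mathrm{TV}(p_t^{\rm SDE},p_t^{\rm ODE})\ge\frac12-\frac{C\Lambda^3}{d}. \tag{4.1}$$

*(ii) For each $L$ there is $C_L$ such that, for all $b\in\mathcal B_L$ and $C_L\log d\le\Lambda\le d$,*

$$\operatorname{Gap}(b,\Lambda)\le C_L\sqrt d\,\Big(\frac{\log d}{\Lambda}\Big)^{3/2}. \tag{4.2}$$

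*In particular, for $L\ge L_0$ and large $d$, the least budget that gives gap at most one for every $b\in\mathcal B_L$ lies between $c\,d^{1/3}$ and $C_L'\,d^{1/3}\log d$.*

**Theorem 4.2 (The standard noising path).** *If $1\le\Lambda\le c\,d^{1/3}$, there is a homeomorphism $\Theta$ of $\mathbb R^d$ with $\operatorname{Lip}\Theta,\operatorname{Lip}\Theta^{-1}\le C$ such that $\mu=\Theta_\#\gamma_d$ has the following property. Every ODE of budget at most $\Lambda$, with any initial law and run in either direction, satisfies*

$$\sup_{s\in[1/4,1/2]}W_1\big(\operatorname{Law}Y_s,\ \mu*\mathcal N(0,sI)\big)\ge c\sqrt d\,\Lambda^{-3/2}.$$

**Remark 4.3 (Euler schemes).** The lower bound uses only Lemma 3.2 and times in $(4J)^{-1}\mathbb Z$, where $J\asymp\Lambda$. It therefore holds for deterministic Euler schemes with $N$ uniform steps whenever $4J$ divides $N$. Our drift is piecewise continuous in time, so its Euler–Maruyama scheme converges. The discrete gap thus persists as $N\to\infty$.

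**Remark 4.4 (The score).** The exact probability flow has zero gap if its budget is finite. Hence some $b\in\mathcal B_{L_0}$ has $\int_0^1\operatorname{Lip}(\nabla\log p_t^{\rm SDE})\,dt\ge c\,d^{1/3}$ for large $d$.

**Remark 4.5 (Scope).** The lower bounds concern the whole curve of marginals, and say nothing about the terminal law alone. The hard example depends on $d$ and $\Lambda$. Its drift on $[0,1/2]$ need not be a gradient, although Theorem 4.2 involves no drift at all. We do not know whether the logarithm in (4.2) is needed.

## 5 Proof outline

The proof has three steps.

1. **Sharp transition:** construct a block of dimension $O(n)$ that loses a choice of sign when its signal strength drops by $\tau$.
2. **Lower bound:** show that a near-identity map misses this transition by $c\tau\sqrt n$. Then use $J$ blocks with $n\asymp d/J$ and $\tau\asymp1/J$.
3. **Upper bound:** approximate any regular diffusion by $J$ nearly monotone motions, each with error $C\sqrt d\,J^{-3/2}$.

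## 6 Step I: A sharp loss of orientation

### 6.1 The block

Let $u=(z,k)$ be uniform on $\mathcal M=S^{n-1}\times S^{n-1}$. Define the unit tensors

$$\psi(z)=z\otimes z,\qquad\varphi(u)=2^{-1/2}\,k\otimes k\otimes k\otimes(z,1).$$

For two points $u,u'$ put

$$q=\langle k,k'\rangle,\qquad h=\tfrac14|z+z'|^2,\qquad\xi=\langle\varphi(u),\varphi(u')\rangle=q^3h.$$

If $q\ge0$ then $1-\xi\ge\max(1-q,1-h)$, and otherwise $1-\xi\ge1$. Also $|\psi(z)-\psi(z')|^2=2-2\langle z,z'\rangle^2$. Hence

$$|\varphi(u)-\varphi(u')|\ge\tfrac12|u-u'|,\qquad|\psi(z)-\psi(z')|\ge\min_\pm|z\pm z'|. \tag{6.1}$$

Constants are fixed in the following order. First comes a large $\beta_{\max}$, specified in Section 6.2. Next we take $\delta\le10^{-6}$ with $2\beta_{\max}^2\delta^{1/3}\le1/8$. Then $m$ is a large fixed multiple of $n$.

Let $Q$ and $G$ be independent matrices with $m$ rows and i.i.d. $\mathcal N(0,1/m)$ entries. They act on the tensor spaces of $\psi$ and $\varphi$ respectively.

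In either space, let $\mathcal T$ be the set of tensors that lie in a tensor product of subspaces of dimension at most three. It contains the values of $\psi$ or $\varphi$, their differences, and their first two derivatives along geodesics. A unit tensor in $\mathcal T$ is a combination of unit rank-one tensors whose coefficients have $\ell^1$ norm at most 9. So the unit tensors of $\mathcal T$ have Gaussian width $w\le C\sqrt n$.

The matrix deviation inequality (Vershynin, *High-Dimensional Probability*, Theorem 9.1.1) gives $\mathbb E\sup_T\big||GT|-1\big|\le Cw/\sqrt m$ over these unit tensors, and likewise for $Q$. For $m/n$ large, the event

$$\mathcal R=\big\{\,|QT|^2\text{ and }|GT|^2\text{ lie in }[1-\delta,1+\delta]\text{ for all unit }T\in\mathcal T\,\big\}$$

therefore has probability at least $1-\delta$.

Set $R=6\sqrt m$ and $A=100R/(\delta\sqrt n)$, a constant. The signal is

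$$S(u)=(S_1(z),S_2(u))=\sqrt n\,\big(AQ\psi(z),\,G\varphi(u)\big).$$

The observation at *strength* $\beta\ge1/3$ is

$$x=(y,w)=S(u)+(g_1,g_2)/\beta,\qquad(g_1,g_2)\sim\gamma_{2m}.$$

For fixed $(Q,G)$ its law is $\nu_\beta$. Write $D(y,z)=|y-S_1(z)|$. For the true $z$ we have $D(y,z)\le R$ with probability at least $1-e^{-m/2}$. On $\mathcal R$, (6.1) gives

$$D(y,z)+D(y',z')+|y-y'|\le50R\quad\Longrightarrow\quad\min_\pm|z\pm z'|\le\delta. \tag{6.2}$$

So $y$ determines $z$ approximately, up to sign.

An *$r$-orientation* is a closed set $\mathcal O$ of pairs $(x,z)$ with $D(y,z)\le2R$ such that

$$(x,z),(\tilde x,\tilde z)\in\mathcal O,\quad|x-\tilde x|<r\quad\Longrightarrow\quad|z-\tilde z|\le\tfrac12.$$

Its *base* is its projection to $\mathbb R^{2m}$.

**Proposition 6.1 (Sharp transition).** *For $n\ge C$ there is $\beta_*\in[1/3,\beta_{\max}]$ with the following property. For every $\tau\in[C/\sqrt n,\,c]$ there is $(Q,G)\in\mathcal R$ such that:*

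*(a) at strength $\beta_*$, a sample $u'$ from the posterior of $u$ given $x$ satisfies $\mathbb P(\langle z,z'\rangle<0)\ge0.1$;*

*(b) $\nu_{\beta_*+\tau}$ gives mass at least $0.999$ to the base of an $r$-orientation, where $r=c\tau\sqrt n\le R$.*

The proof occupies the rest of this section. Until its last step, probabilities include the randomness of $(Q,G)$, and posteriors condition on $(Q,G)$. We repeatedly use that $(Q,G,x,u')$ and $(Q,G,x,u)$ have the same law.

### 6.2 An overlap gap

Let $\pi$ be the law of $u$ given $(Q,y)$. Let $\mathbb E_0$ denote expectation when $u,u'$ are drawn independently from $\pi$. Under $\mathbb E_0$, the vectors $k,k'$ are independent, uniform, and independent of $(z,z')$. Since $\pi$ has a density that is even in $z$, the event $h\ge1/2$ has probability $1/2$.

**Lemma 6.2.** *For any event $E$ depending only on $(u,u')$, a posterior sample $u'$ satisfies*

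$$\mathbb P(E)^2\le\mathbb E_0\big[\mathbf 1_E\,e^{\beta^2n\xi_+}\big].$$

*Proof.* Let $\mathcal L_u(w)$ be the density of $\mathcal N(S_2(u),\beta^{-2}I)$ with respect to $P_0=\mathcal N(0,(\beta^{-2}+n/m)I)$. Put

$$\mathcal L=\int\mathcal L_{u'}\,\pi(du'),\qquad\mathcal L_E=\int\mathbf 1_E\,\mathcal L_{u'}\,\pi(du').$$

Given $(Q,G,y)$, the law of $w$ is $\mathcal LP_0$, so $\mathbb E[1/\mathcal L]=1$. Thus

$$\mathbb P(E)=\mathbb E[\mathcal L_E/\mathcal L]\le\mathbb E\sqrt{\mathcal L_E/\mathcal L}\le(\mathbb E\mathcal L_E)^{1/2},\qquad
\mathbb E\mathcal L_E=\mathbb E_0\Big[\mathbf 1_E\,\mathbb E_G\!\int\mathcal L_u\mathcal L_{u'}\,dP_0\Big].$$

The inner expression factors over the $m$ coordinates. In each coordinate, averaging over $G$ gives a bivariate normal density evaluated on the diagonal. Its correlation is $\theta\xi$, where $\theta/(1-\theta)=\beta^2n/m$. Dividing by the marginal density and integrating gives $(1-\theta\xi)^{-1}$. Finally, $(1-\theta\xi)^{-m}\le e^{\beta^2n\xi_+}$. □

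Call $u'$ *near* if $\xi\ge4\delta$, *far* if $\xi\le\delta$, and *intermediate* otherwise. Let $\beta\in[1/3,\beta_{\max}]$. Recall that $|q|>x$ has $\mathbb E_0$-probability at most $2e^{-nx^2/2}$.

If $\xi<4\delta$ and $h\ge1/2$, then $q\le2\delta^{1/3}$, and so

$$\beta^2n\xi_+\le n\min(\beta_{\max}^2|q|^3,\ q^2/8).$$

The exponential of the right side tends to one in probability and is bounded in $L^2$. Lemma 6.2 therefore gives, for large $n$,

$$\mathbb P(\xi<4\delta,\ h\ge\tfrac12)\le\sqrt{\tfrac12+o(1)}\le0.71. \tag{6.3}$$

On $\mathcal R\cap\{D(y,z),D(y,z')\le R\}$, an intermediate $u'$ has $h>\delta$, hence $h\ge1/2$ by (6.2). It also has $q>\delta^{1/3}$. The same estimate yields

$$\mathbb P(\mathcal R,\ u'\text{ intermediate})\le e^{-cn}. \tag{6.4}$$

We now locate $\beta_*$. At $\beta=1/3$ we always have $\beta^2\xi_+\le q^2/9$, so $\mathbb P(\text{near})\le e^{-cn}$.

For large $\beta$, let $\hat S$ be a point of $S_2(\mathcal M)$ closest to $w$. Then

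$$|\hat S-S_2(u)|^2\le\frac4\beta\sup_{u''}|\langle g_2,S_2(u'')\rangle|.$$

Conditioning on $g_2$ and using the width bound, the right side has mean at most $Cn/\beta$. This $C$ does not depend on $\delta$ or $m/n$. A posterior sample has twice the minimum mean-square error, so $\mathbb E|S_2(u)-S_2(u')|^2\le2Cn/\beta$.

On $\mathcal R$, this squared distance is at least $n$ unless $u'$ is near. We fix $\beta_{\max}$ so large that $\mathbb P(\text{near})\ge1/2$ there. By continuity, some $\beta_*$ has $\mathbb P(\text{near})=0.1$. At this strength (6.3) gives

$$\mathbb P(\langle z,z'\rangle<0)\ge0.19. \tag{6.5}$$

### 6.3 A linear margin above the transition

Put $\beta_1=\beta_*$ and $\beta_2=\beta_*+\tau$. Keep $y$ at strength $\beta_1$, and let $\Pi_i$ be the posterior when $w=S_2(u)+g_2/\beta_i$. With $\Delta=S_2(u)-S_2(u')$,

$$\Pi_i(du')\propto e^{-|g_2+\beta_i\Delta|^2/2}\,\pi(du').$$

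Define the log-odds $f=\log\Pi_2(\text{near})-\log\Pi_2(\text{not near})$.

**Lemma 6.3.** *There is $c_1>0$ such that $\mathbb P(\mathcal R,\ f\ge c_1\tau n)\ge1-2\delta$ for $\tau\in[C/\sqrt n,\,c]$.*

*Proof.* Set $g'=g_2+\beta_1\Delta$ and $\chi=(|g'|^2-m)/(2\beta_1)$. Expanding squares gives

$$|g_2+\beta_2\Delta|^2-|g'|^2=\tau\beta_2|\Delta|^2+(\tau/\beta_1)\big(|g'|^2-|g_2|^2\big).$$

So $\Pi_2$ is proportional to the measure $e^{-\tau\beta_2|\Delta|^2/2}e^{-\tau\chi}\,\Pi_1$. When $u'\sim\Pi_1$, the vector $g'$ is standard Gaussian. Hence $\mathbb E\chi^2\le Cn$ and $\mathbb Ee^{-2\tau\chi}\le e^{C\tau^2n}$. We estimate three parts of this measure on $\mathcal R$.

- *Near.* Here $|\Delta|^2\le2n(1-3\delta)$. We have $\mathbb P(\mathcal R,\text{near},\chi\le C\sqrt n)\ge0.09$. So with probability at least $0.04$, $\mathcal R$ holds and $\Pi_1(\text{near},\chi\le C\sqrt n)\ge0.05$. The near mass is then at least $0.05\,e^{-\tau\beta_2n(1-3\delta)-C\tau\sqrt n}$.
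- *Far.* Here $|\Delta|^2\ge2n(1-2\delta)$. By Markov's inequality, except with probability $0.01$, the far mass is at most $100\,e^{-\tau\beta_2n(1-2\delta)+C\tau^2n}$.
- *Intermediate.* By (6.4), Cauchy–Schwarz and Markov, except with probability $0.01$, this mass is at most $100\,e^{-cn+C\tau^2n}$. For small $\tau$ this is below the far bound.

Thus with probability at least $0.02$, $\mathcal R$ holds and

$$f\ge\tau\beta_2\delta n-C\tau^2n-C\tau\sqrt n-C\ge2c_1\tau n.$$

We upgrade this by concentration. Let $\mathcal K$ be the convex set on which $|g_1|,|g_2|\le2\sqrt m$ and $|QT|,|GT|\le2$ for all unit $T\in\mathcal T$. By invariance under $O(n)\times O(n)$, the law of $(f,\mathbf 1_{\mathcal K})$ given $u$ does not depend on $u$. So we may fix $u$.

For each $u'$, the log-likelihood

$$-\tfrac12|g_1+\beta_1(S_1(z)-S_1(z'))|^2-\tfrac12|g_2+\beta_2\Delta|^2$$

is $C\sqrt n$-Lipschitz on $\mathcal K$ in the standard Gaussian variables $(\sqrt mQ,\sqrt mG,g_1,g_2)$. The same is therefore true of $f$. A Lipschitz extension of $f|_{\mathcal K}$ has variance at most $Cn$.

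Now $\mathbb P(\mathcal R\setminus\mathcal K)\le2e^{-m/2}$, so $\mathbb P(\mathcal K,f\ge2c_1\tau n)\ge0.01$. The variance bound then gives $\mathbb P(\mathcal K,f<c_1\tau n)\le C/(\tau^2n)\le\delta/2$. Adding the probabilities of $\mathcal R^c$ and $\mathcal R\setminus\mathcal K$ proves the lemma. □

### 6.4 From the margin to an orientation

Write $\Pi_x$ for $\Pi_2$ and $f(x,u)$ for $f$, as functions of the observation. On $\mathcal R$, the function $f$ is $C_1\sqrt n$-Lipschitz in $x$, because its gradient is a difference of two averages of $(\beta_1^2S_1,\beta_2^2S_2)$.

Let $\mathcal O_0$ consist of the pairs $(x,z)$ such that

$$D(y,z)\le R,\qquad\Pi_x\big(D(y,z')\le R\big)\ge0.9,\qquad f(x,(z,k))\ge c_1\tau n\ \text{ for some }k.$$

Put $r=c_1\tau\sqrt n/(2C_1)$, which is at most $R$ for small $\tau$. Take $(x,z),(\tilde x,\tilde z)\in\mathcal O_0$ with $|x-\tilde x|<r$, and let $u,\tilde u$ be their witnesses.

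Both $f(x,u)$ and $f(x,\tilde u)$ are at least $c_1\tau n/2\ge3$. So $\Pi_x$ gives mass at least $0.9$ to the points near $u$, and also to the points near $\tilde u$. Hence some $u'$ is near both and has $D(y,z')\le R$. Nearness rules out $|z+z'|\le\delta$ and $|\tilde z+z'|\le\delta$. By (6.2), $z$ and $\tilde z$ are both within $\delta$ of $z'$, and therefore $|z-\tilde z|\le2\delta$.

It remains to fix $(Q,G)$. By Lemma 6.3, the event that $\mathcal R$ holds and the true pair $(x,z)$ lies in $\mathcal O_0$ fails with probability at most $3\delta$. Outside a set of $(Q,G)$ of probability $0.01$, it therefore fails with conditional probability at most $3\cdot10^{-4}$. By (6.5), statement (a) holds on a set of $(Q,G)$ of probability at least $0.09$. Choose $(Q,G)$ with both properties.

Finally, the mixed-strength observation is distributed as $x+(\zeta,0)$. Here $x\sim\nu_{\beta_2}$, and $\zeta$ is an independent Gaussian with $\mathbb P(|\zeta|\le R)\ge1/2$. So for some fixed $|\zeta|\le R$, the point $x+(\zeta,0)$ lies in the base of $\mathcal O_0$ with probability at least $0.999$. Translating $\mathcal O_0$ by $-(\zeta,0)$ and taking its closure gives (b). This proves Proposition 6.1. □

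## 7 Step II: Many transitions and the lower bound

### 7.1 Staggering the blocks

The next lemma is proved in Appendix A.

**Lemma 7.1 (Preparation).** *There is a universal $\sigma\in(0,1/2]$ with the following property. Let $(Q,G)\in\mathcal R$ and $a\in[1/6,\beta_{\max}]$. There is a drift in $\mathcal B_C$ on $\mathbb R^{2n+2m}$ whose SDE law at time $1/2$ is within $W_2$ distance $C\sqrt n\,e^{-n/2}$ of*

$$\operatorname{Law}\big((0,aS(u))+\sigma g\big),\qquad g\sim\gamma_{2n+2m}.$$

*The same holds for an ODE with $C$-Lipschitz velocity.*

Let $J=\lceil C_2\Lambda\rceil$ with $C_2$ large. Take the largest $n$ with $J(2n+2m)\le d$, so that $n\asymp d/J$. Define

$$t_j=\frac34+\frac j{4J},\qquad s_j=\sigma^2+t_j-\frac12,\qquad a_j=\beta_*\sqrt{s_j},\qquad\tau_j=\frac{a_j}{\sqrt{s_{j-1}}}-\beta_*\asymp\frac1J.$$

Since $\tau_j\sqrt n\asymp\sqrt d\,J^{-3/2}$, Proposition 6.1 applies to each $\tau_j$ when $\Lambda\le c\,d^{1/3}$. It provides a pair $(Q_j,G_j)$ for each $j=1,\dots,J$.

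On $[0,1/2]$, prepare block $j$ with $(Q_j,G_j,a_j)$ by Lemma 7.1. Bring any unused coordinates to $\mathcal N(0,\sigma^2)$ by a linear drift. After time $1/2$, set the drift to zero. The resulting block-diagonal drift $b$ lies in $\mathcal B_{L_0}$ for a universal $L_0$.

For $t\ge1/2$, let $\rho_t$ be the product of the ideal laws, convolved with $\mathcal N(0,(t-\frac12)I)$. These laws are concentrated. Since $n\ge c\,d^{2/3}$, the preparation error is negligible. Gaussian smoothing converts it to total variation, so

$$W_2(\rho_t,p_t^{\rm SDE})+\mathrm{TV}(\rho_t,p_t^{\rm SDE})\le1/d\qquad(t\ge3/4). \tag{7.1}$$

For $x\in\mathbb R^d$, let $x^{[j]}$ be the last $2m$ coordinates of block $j$, divided by $a_j$. Its law is $\nu_{\beta_*+\tau_j}$ under $\rho_{t_{j-1}}$ and $\nu_{\beta_*}$ under $\rho_{t_j}$.

### 7.2 One window

**Proposition 7.2.** *There is a universal $\varepsilon_0\in(0,1/2]$ such that every map $\Psi$ of $\mathbb R^d$ with $\operatorname{Lip}(\Psi-\mathrm{id})\le\varepsilon_0$ satisfies*

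$$W_1(\Psi_\#\rho_{t_{j-1}},\rho_{t_j})\ge c\sqrt d\,J^{-3/2}\qquad(1\le j\le J).$$

*Proof.* Let $\mathcal O$ be the $r$-orientation of block $j$, so $r\asymp\sqrt d\,J^{-3/2}$. Write $y(x)$ for the $y$-part of $x^{[j]}$.

Suppose $X\sim\rho_{t_{j-1}}$ and $X'\sim\rho_{t_j}$ are coupled with $\mathbb E|\Psi(X)-X'|\le\varepsilon_0r$. Given $(X,X')$, draw $z,z'$ independently from the posterior of the latent $z$ of block $j$ given $X'$. The pairs $(X',\sqrt n z)$ and $(X',\sqrt n z')$ have the same concentrated law. By Proposition 6.1(a), $\mathbb P(\langle z,z'\rangle<0)\ge0.1$.

The displacement $V=y(\Psi(X))-y(X)\in\mathbb R^m$ is a $C\varepsilon_0$-Lipschitz function of $X$. Hence $\mathbb E|V-\mathbb EV|^2\le C\varepsilon_0^2m$. Since $\mathbb Ey(X)=\mathbb Ey(X')$, we also have $|\mathbb EV|\le C\varepsilon_0r$.

Put $r'=a_jr/8$. For small $\varepsilon_0$, the following hold together with probability at least $0.99$:

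$$X^{[j]}\in\operatorname{base}\mathcal O,\qquad|V|\le R,\qquad|\Psi(X)-X'|\le r',\qquad D(y(X'),z),\ D(y(X'),z')\le R. \tag{7.2}$$

Define

$$B_\pm=\big\{(x',z):\ |x'-\Psi(x)|\le r'\text{ and }|z\mp\zeta|\le\delta\text{ for some }x,\zeta\text{ with }(x^{[j]},\zeta)\in\mathcal O\big\}.$$

*Both sets have substantial mass.* On (7.2), choose $\zeta$ with $(X^{[j]},\zeta)\in\mathcal O$. By (6.2), each of $z,z'$ is within $\delta$ of $\zeta$ or of $-\zeta$. If also $\langle z,z'\rangle<0$, then one of $(X',z),(X',z')$ lies in $B_+$ and the other in $B_-$. This happens with probability at least $0.09$. So each of $B_\pm$ has probability at least $0.045$ under the law of $(X',z)$.

*The two sets are far apart.* Take a point of $B_+$ and a point of $B_-$ whose first components are at distance less than $2r'$. Let $(x,\zeta)$ and $(\tilde x,\tilde\zeta)$ be their witnesses. Since $\operatorname{Lip}\Psi^{-1}\le2$, we have $|x^{[j]}-\tilde x^{[j]}|<r$, so $|\zeta-\tilde\zeta|\le1/2$. The second components are then at distance at least $3/2-2\delta>1$.

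In the coordinates $(x',\sqrt nz)$, the sets are therefore at distance at least $\min(2r',\sqrt n)\ge cr$. When $\Lambda\le c\,d^{1/3}$ with $c$ small, $r$ exceeds any prescribed constant. This contradicts Lemma 3.3(i). □

### 7.3 Conclusion of the lower bound

Let $\Lambda(v)\le\Lambda$. Some window $[t_{j-1},t_j]$ has budget at most $\Lambda/J\le1/C_2$. By Lemma 3.2, its flow map $\Psi$ satisfies the hypothesis of Proposition 7.2. Since $\Psi_\#p^{\rm ODE}_{t_{j-1}}=p^{\rm ODE}_{t_j}$,

$$c\sqrt d\,J^{-3/2}\le W_1(\Psi_\#\rho_{t_{j-1}},\rho_{t_j})\le2W_1(\rho_{t_{j-1}},p^{\rm ODE}_{t_{j-1}})+W_1(\rho_{t_j},p^{\rm ODE}_{t_j}).$$

Both $\Psi_\#\rho_{t_{j-1}}$ and $\rho_{t_j}$ are concentrated, so Lemma 3.3(ii) gives

$$1-CJ^3/d\le\mathrm{TV}(\Psi_\#\rho_{t_{j-1}},\rho_{t_j})\le\mathrm{TV}(\rho_{t_{j-1}},p^{\rm ODE}_{t_{j-1}})+\mathrm{TV}(\rho_{t_j},p^{\rm ODE}_{t_j}).$$

With (7.1), these inequalities prove Theorem 4.1(i).

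For Theorem 4.2, let $\Theta$ be the time-$1/2$ flow map of the ODE version of the preparation. Then $\mu*\mathcal N(0,sI)$ is within $1/d$ of $\rho_{1/2+s}$ in $W_2$. The argument above did not use the initial law of the ODE, and reversing time preserves the budget. □

## 8 Step III: Near-geodesic windows and the upper bound

Fix $b\in\mathcal B_L$ and an integer $J$ with $C\le J\le d$. Put $\epsilon=\sqrt d\,J^{-3/2}$, so that $\epsilon\ge1/d$. We construct an ODE with budget $CJ\log d$ and gap $C\epsilon$. Taking $J\asymp\Lambda/\log d$ then gives (4.2).

### 8.1 Choice of windows

Cutting off and mollifying $b$ changes $L$ by a constant factor. By Grönwall's inequality, it can be done while changing the marginals by at most $1/d$ in $W_2$. So we assume that $b$ is smooth and compactly supported.

The Feynman–Kac formula for the forward equation then shows that $p_t=p_t^{\rm SDE}$ has Gaussian tails and $|\partial^\alpha p_t|\le C_{\alpha,b}(1+|x|)^{|\alpha|}p_t$. We use this only to integrate by parts and to define the probability flow

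$$\dot{\bar Y}_t=\bar v_t(\bar Y_t),\qquad\bar v_t=b_t-\tfrac12s_t,\qquad s_t=\nabla\log p_t,\qquad\bar Y_t\sim p_t.$$

Let $\|\cdot\|$ be the $L^2$ norm along $\bar Y$, with the Frobenius norm for matrices. Grönwall's inequality gives $\mathbb E|\bar Y_t|^4\le Cd^2$.

The Fisher information $I(t)=\|s_t\|^2$ satisfies $I(0)=d$ and

$$I'=2\,\mathbb E\langle Ds_t,D\bar v_t\rangle=2\,\mathbb E\langle Ds_t,Db_t\rangle-\|Ds_t\|^2\le2L^2d-\tfrac12\|Ds_t\|^2.$$

With $e(t)=d+\|Ds_t\|^2$, it follows that

$$\int_0^1e\,dt\le Cd,\qquad I(t)+\|\bar v_t\|^2\le Cd,\qquad|I'|\le Ce. \tag{8.1}$$

Divide $[0,1]$ into $J$ windows with equal values of $\int e$. Each window has $\int e\le Cd/J$, and hence length $\tau\le C/J$.

### 8.2 One window

**Proposition 8.1.** *Shift a window to $[0,\tau]$. There are a random vector $\omega$ with $\mathbb E|\omega|^4\le Cd^2$ and a motion $Z_t$ of $\mathbb R^d$ of cost at most $C\log J$ such that*

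$$W_2(\operatorname{Law}Z_t(\omega),p_t)\le C\epsilon,\qquad\frac cJ|x-x'|\le|Z_t(x)-Z_t(x')|\le2|x-x'|.$$

*Moreover, $|Z_0(x)|+\int_0^\tau|\dot Z_t(x)|\,dt\le C(\sqrt d+|x|)$.*

*Proof.* Let $B_t(x)=\int_0^tb_r(x)\,dr$, so that $\operatorname{Lip}B_t\le L\tau\le1/4$. Remove the drift by setting $U_t=\bar Y_t-B_t(\bar Y_t)$. Then $\dot U_t=-\frac12s_t-DB_t\,\bar v_t$. Write $I_0$ for the Fisher information at the start of the window. By (8.1),

$$\mathcal A:=\tau\int_0^\tau\|\dot U_t\|^2dt\le\tfrac14\tau^2I_0+C\epsilon^2. \tag{8.2}$$

*The action is nearly minimal.* Let $H$ denote differential entropy. We have $\frac{d}{dt}H(p_t)=\mathbb E\operatorname{div}b_t+\frac12I$. Also $\log\det(\mathrm{Id}-DB_\tau)\ge-\operatorname{div}B_\tau-L^2\tau^2d$. Therefore

$$H(U_\tau)-H(U_0)\ge\frac12\int_0^\tau I\,dt+\int_0^\tau\mathbb E\big[\operatorname{div}b_t(\bar Y_t)-\operatorname{div}b_t(\bar Y_\tau)\big]dt-L^2\tau^2d.$$

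For fixed $t$, one integration by parts gives

$$\Big|\frac d{dr}\mathbb E\operatorname{div}b_t(\bar Y_r)\Big|=\big|\mathbb E\big[\operatorname{tr}(D\bar v_r\,Db_t)+\langle s_r,Db_t\,\bar v_r\rangle\big]\big|\le Ce(r).$$

It follows that $H(U_\tau)-H(U_0)\ge\frac12\tau I_0-C\tau d/J$.

Let $W=W_2(\operatorname{Law}U_0,\operatorname{Law}U_\tau)$. Displacement convexity of entropy, that is, the HWI inequality with zero curvature (Otto and Villani, J. Funct. Anal. 2000), gives

$$H(U_\tau)-H(U_0)\le\sqrt{I_0}\,W\le\tfrac14\tau I_0+W^2/\tau.$$

Hence $W^2\ge\frac14\tau^2I_0-C\epsilon^2$. Together with (8.2),

$$W^2\le\|U_\tau-U_0\|^2\le\mathcal A\le W^2+C\epsilon^2. \tag{8.3}$$

*The paths are nearly straight.* By Cauchy–Schwarz,

$$\big\|U_t-(1-\tfrac t\tau)U_0-\tfrac t\tau U_\tau\big\|^2\le\tau\int_0^\tau\Big\|\dot U_r-\frac{U_\tau-U_0}\tau\Big\|^2dr=\mathcal A-\|U_\tau-U_0\|^2\le C\epsilon^2. \tag{8.4}$$

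*The endpoints are nearly monotone.* Let $F$ be a convex Brenier potential from $\operatorname{Law}U_0$ to $\operatorname{Law}U_\tau$. Put $P=(\mathrm{id}+\partial F)^{-1}$ and $P'=\mathrm{id}-P$. Then $P'(x)\in\partial F(P(x))$. Adding the subgradient inequalities for $F$ at $P(x+y)$ and for $F^*$ at $P'(x+y)$ gives

$$F(x)+F^*(y)-\langle x,y\rangle\ge|x-P(x+y)|^2=|y-P'(x+y)|^2.$$

This is Carlier's refinement of the Fenchel–Young inequality (SIAM J. Optim. 2023). Put $\omega=U_0+U_\tau$. Kantorovich duality and (8.3) give

$$\|U_0-P(\omega)\|^2=\|U_\tau-P'(\omega)\|^2\le\tfrac12\big(\|U_\tau-U_0\|^2-W^2\big)\le C\epsilon^2. \tag{8.5}$$

*The motion.* Choose $\eta\asymp1/J$ with $L\tau\le\eta\le1/4$. Set $\theta_t=\eta+(1-2\eta)t/\tau$ and

$$Z_t(x)=(1-\theta_t)P(x)+\theta_tP'(x)+B_t(x/2).$$

Compare $Z_t(\omega)$ with $\bar Y_t=U_t+B_t(\bar Y_t)$. We have $|\theta_t-t/\tau|\le\eta$ and $\|U_\tau-U_0\|+\|\bar Y_t-\omega/2\|\le C\tau\sqrt d$. So (8.4) and (8.5) give

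$$\|Z_t(\omega)-\bar Y_t\|\le C\epsilon+C\sqrt d/J^2\le C\epsilon.$$

For any pair of points, $\langle\Delta P,\Delta P'\rangle\ge0$ and $\Delta P+\Delta P'=\Delta x$. Hence

$$\tfrac12\min(\theta_t,1-\theta_t)|\Delta x|\le|\Delta Z_t|\le2|\Delta x|,\qquad|\Delta\dot Z_t|\le(1/\tau+L/2)|\Delta x|.$$

The cost is therefore at most $\int_0^\tau(2/\tau+L)/\min(\theta_t,1-\theta_t)\,dt\le C\log J$. The last assertion holds because $P$ is 1-Lipschitz and $|P(0)|\le C\sqrt d$ by (8.5). □

### 8.3 Joining the windows

The approximations in consecutive windows do not meet exactly. To join them without accumulating errors, we move finitely many particles.

**Clouds.** Let $M=d^{10}$. A *cloud* is the uniform law on $M^d$ points that lie in a ball of radius $Cd^2$ and have mutual distances at least $d^{-C}$. Each $\omega$ of Proposition 8.1 is within $C/d$ in $W_2$ of a cloud, by four operations:

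1. Replace $\omega$ by zero when $|\omega|>d^2$.
2. Round to $d^{-2}\mathbb Z^d$. This leaves at most $(3d^4)^d$ atoms.
3. Round the weights to multiples of $M^{-d}$. This moves mass at most $3d^4/M$ over a distance at most $4d^2$.
4. Separate repeated points by distinct offsets from $(2Md^2)^{-1}\{0,\dots,M-1\}^d$.

The images of this cloud under $Z_t$ are again clouds, and they are within $C\epsilon$ of $p_t$.

**Hops.** The last cloud of one window and the first cloud of the next are within $C\epsilon$ of each other. An optimal coupling between them is given by a monotone bijection. By Lemma 3.5, interpolating along it costs $C\log d$. During this hop the points remain $d^{-C}$-separated, and the law moves by at most $C\epsilon$.

**The Gaussian start.** Divide $\mathbb R$ into $M$ intervals of equal Gaussian mass, and trim mass $M^{-2}$ from both ends of each. Products of the trimmed intervals are $M^d$ compact boxes of equal mass. Their union $K$ has mass at least $1-2d/M$. The trimmed intervals lie in $[-C\sqrt{\log M},C\sqrt{\log M}]$ and are separated by gaps of at least $M^{-2}$. So the centres of the boxes form a cloud within $C/d$ of $\gamma_d$.

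Shrink each box towards its centre by a factor $d^{-C}$. This map is increasing in each coordinate and changes distances on $K$ by factors in $[d^{-C},d^C]$. By Lemma 3.5 it costs $C\log d$. Choose the factor so that the shrunken boxes have radius less than a quarter of every later separation between centres.

**Assembly.** Hop the centres to the first cloud, then alternate windows and hops. Carry each shrunken box rigidly with its centre, which at most doubles the cost. Give the shrinking and the hops a total time $d^{-2}$, and compress the windows uniformly to fit in $[0,1]$. By (8.1), $W_2(p_t,p_{t'})\le C\sqrt d\,|t-t'|$, so this time shift adds an error of at most $C/d$.

Lemma 3.4 extends this motion of $K$ to a field $v$ with

$$\Lambda(v)\le CJ\log d,\qquad\int_0^1\sup|v_t|\,dt\le CJd^2\le Cd^3.$$

The mass starting outside $K$ is at most $2d^{-9}$ and travels at most $Cd^3$. It therefore contributes at most $C/d$ to $W_2$. We conclude that $\sup_tW_2(p_t^{\rm SDE},p_t^{\rm ODE})\le C\epsilon$, which proves Theorem 4.1(ii). □

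## A Preparing a block with a dimension-free drift

*Proof of Lemma 7.1.* On $[0,1/6]$, a linear drift takes the standard Gaussian to $\mathcal N(0,\sigma^2I)$. We then follow the laws $\mu_t=\operatorname{Law}(E_t(u)+\sigma g)$, where $\theta$ increases linearly in $t$ and

$$E_t(u)=\begin{cases}a\sqrt n\,(\theta u,\,0),&t\in[1/6,1/3],\quad\theta\in[0,1],\\ a\,(\sqrt n\cos\theta\;u,\ \sin\theta\;S(u)),&t\in[1/3,1/2],\quad\theta\in[0,\pi/2].\end{cases}$$

Let $\langle\cdot\rangle_x$ be the posterior average given $E_t(u)+\sigma g=x$. Then

$$\partial_t\mu_t=-\operatorname{div}(\mu_t\langle\dot E_t\rangle_x),\qquad\nabla\log\mu_t=(\langle E_t\rangle_x-x)/\sigma^2.$$

As for stochastic interpolants (Albergo, Boffi and Vanden-Eijnden, arXiv:2303.08797), the laws $\mu_t$ are the marginals of the ODE and of the SDE with respective drifts

$$v^\circ_t(x)=\langle\dot E_t\rangle_x,\qquad b^\circ_t(x)=\Big\langle\dot E_t+\frac{E_t}{2\sigma^2}\Big\rangle_x-\frac x{2\sigma^2}.$$

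The functions $E_t$ and $\dot E_t$ are bounded by $C\sqrt n$ and are $C\sqrt n$-Lipschitz on $\mathcal M$. For any function $V(u)$ we have $D_x\langle V\rangle_x=\sigma^{-2}\operatorname{Cov}_x(V,E_t)$. It therefore suffices to bound posterior variances by $C/n$.

*First stage.* Here $E_t$ is linear in $u$, and the posterior is a product of two exponential tilts of the uniform law on the sphere. For such a tilt, symmetry bounds the variance in each direction orthogonal to the tilt by $1/(n-1)$. The coordinate along the tilt has density proportional to $(1-r^2)^{(n-3)/2}e^{\kappa r}$, which is $(n-3)$-strongly log-concave. So the covariance is at most $(C/n)I$, and both drifts are globally $C$-Lipschitz.

*Second stage.* Put $\mathsf e=E_t/(a\sqrt n)$ and $\bar x=x/(a\sqrt n)$. By (6.1) and $\mathcal R$, there is a universal $K\ge1$ such that $\mathsf e$ is $K$-bi-Lipschitz for the geodesic distance, and $|\mathsf e''|\le K$ along unit-speed geodesics. The posterior is proportional to $e^{-\lambda nV}$, where

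$$V(u)=\tfrac12|\bar x-\mathsf e(u)|^2,\qquad\lambda=a^2/\sigma^2.$$

Fix a small $\eta=\eta(K)$, and suppose $|\bar x-\mathsf e(u_0)|\le2\eta$ for some $u_0$. The geodesic ball $\mathcal C$ of radius $6K\eta$ about $u_0$ is convex. Along geodesics in $\mathcal C$,

$$V''=|\mathsf e'|^2+\langle\mathsf e-\bar x,\mathsf e''\rangle\ge K^{-2}-K(2+6K^2)\eta\ge\tfrac12K^{-2}.$$

We use the Brascamp–Lieb inequality on convex domains (Kolesnikov and Milman, J. Geom. Anal. 2017). It states that if $\mathrm{Ric}+\nabla^2U\ge\kappa>0$, then the law proportional to $e^{-U}$ satisfies $\operatorname{Var}f\le\kappa^{-1}\mathbb E|\nabla f|^2$. So, conditionally on $\mathcal C$, every 1-Lipschitz function has variance at most $2K^2/(\lambda n)$.

Outside $\mathcal C$ we have $V\ge8\eta^2$. On the ball of radius $\eta/K$ about $u_0$, which has uniform measure at least $(c\eta/K)^{2n}$, we have $V\le\frac92\eta^2$. The posterior mass outside $\mathcal C$ is thus at most $e^{-3\lambda\eta^2n}(K/c\eta)^{2n}$. This is at most $e^{-n}$ once $\sigma$ is a small enough constant. The variance bound $C/n$ therefore holds whenever $\operatorname{dist}(\bar x,\mathsf e(\mathcal M))\le2\eta$.

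Now take a cutoff that is piecewise linear in this distance, equal to one below $\eta$ and to zero above $2\eta$. It is $C/\sqrt n$-Lipschitz in $x$. Multiply the posterior averages in $v^\circ$ and $b^\circ$ by it. Since these averages are bounded by $C\sqrt n$, the modified drifts are globally $C$-Lipschitz, and their values at the origin are at most $C\sqrt n$ in norm.

Under $\mu_t$, the modified drifts differ from the originals only when $\sigma|g|>\eta a\sqrt n$. For small $\sigma$ this has probability at most $e^{-n}$. Synchronous coupling and Grönwall's inequality, with the Lipschitz constant of the modified drift, bound the $W_2$ error by $C\sqrt n\,e^{-n/2}$. □
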